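\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{solvability}{Solvability Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\Send}{\mathtt{Send}}
\newcommand{\Recv}{\mathtt{Recv}}
\newcommand{\Wait}{\mathtt{Wait}}
\newcommand{\Base}{\mathtt{Base}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{Infinite Delay Margin with Bounded Linear Time-varying Feedback:\\
Scale-free Output Synchronization of Heterogeneous Introspective Agents under All Constant Input Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider heterogeneous networks of continuous- or discrete-time introspective linear agents, which may be exponentially unstable. Each agent has one constant actuator delay that is unknown, unmeasured and not subject to any known bound. We prove that every stabilizable and detectable system of order $n$ admits a single linear time-varying controller, of order at most $2n$ and with bounded coefficients, that makes the closed loop uniformly exponentially stable, with finite disturbance gains, for every constant input delay. The overshoot depends on the delay, but the decay rate does not. For an exponentially unstable system, no finite-dimensional linear controller with constant or periodic coefficients can do this. We then obtain scale-free linear protocols that synchronize the outputs, over every graph with a directed spanning tree, to a trajectory of a given target model whose eigenvalues lie on the stability boundary. For this we assume that the regulator equations are solvable and, unless the target is constant, that each agent measures its own output.
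\end{abstract}

\section{Introduction}

A multi-agent system (MAS) synchronizes if its agents approach a common trajectory while interacting only with their neighbors. Agents with different dynamics can be expected to synchronize only their outputs. Such agents are often assumed to be introspective, that is, to have a local measurement of their own state. A protocol is scale-free if it is designed without knowledge of the graph or of the number of agents \cite{source,homog,hetero}.

Nojavanzadeh, Liu, Saberi and Stoorvogel \cite{source} asked for scale-free linear protocols that also tolerate unknown, non-uniform and arbitrarily large input delays. Their solution has three restrictions. First, the delay acts at the input of a precompensator, so the local loop that moves the unstable poles of an agent contains no delay. Second, the protocol uses the delayed input signal. Third, the design needs a bound $\bar\tau$ on the delays, and the frequencies of the synchronized trajectory must lie below $\pi/(2\bar\tau)$. The design for identical agents in \cite{homog} also uses the delayed input and a delay bound, and it excludes exponentially unstable agents.

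An agent without neighbors has only its local feedback. Removing these restrictions therefore raises a question about a single system: \emph{can one linear controller stabilize an unstable system for every input delay?} With time-invariant control, the delay margin is uniformly bounded as soon as there is a nonzero pole in the closed right half plane \cite{MM}. Miller and Davison \cite{MD} showed that a linear periodic controller can cover any given interval $[0,\bar\tau]$, and theirs is the result closest to ours. The nonlinear designs of \cite{GM,BK} and the recent fixed-time design for nilpotent systems in \cite{ZFW} also start from a bound on the delay. Time-varying low-gain feedback needs no bound \cite{WL,ZZ}, but it is meant for systems without exponentially unstable modes. Switching controllers that search through a list of candidates need little prior knowledge \cite{LM}, but they are nonlinear and aim at convergence rather than uniform estimates. One could also run the controllers of \cite{MD} one after another for increasing $\bar\tau$. This gives neither a bound on the coefficients nor an estimate that is uniform in the initial time.

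In this paper we answer the question affirmatively, for constant delays, in continuous and in discrete time.
\begin{itemize}
\item Every stabilizable and detectable system has a finite-dimensional linear controller with bounded coefficients that achieves uniform exponential stability for all delays (Theorem~\ref{thm-local}). In continuous time the controller is an ordinary differential equation with smooth coefficients. For a minimal system, and delays above a prescribed positive threshold, the state reaches zero in a time polynomial in the delay.
\item Under Assumption~\ref{ass} below, this yields scale-free output synchronization without any of the three restrictions (Theorem~\ref{thm-net}).
\item For exponentially unstable agents, finite-dimensional linear protocols with constant or periodic coefficients cannot do the same (Theorem~\ref{thm-per}).
\end{itemize}

The construction has several precedents. We probe the plant as in \cite{MD}, wait for the delay to pass as in act-and-wait control \cite{Ins}, and let dead-beat controllers share time as in \cite{KPT}. We reuse an occupied register by adding and later subtracting a quantity, as in \cite{BC}. The network layer is the reference generator architecture of \cite{WSA}. The new element is the nesting of the dead-beat controllers. For uniform stability, the controllers for short delays must keep running while the controller for a long delay waits, and they must not disturb it. An alternation similar to the Thue--Morse sequence achieves this at all depths of nesting.

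\subsection*{Notations and definitions}
We write $sx(t)$ for $\dot x(t)$ in continuous time and for $x(t+1)$ in discrete time. In discrete time all times and delays are integers, and an integral over $[a,a')$ means the sum over the integers in that interval. A matrix is \emph{stable} if it is Hurwitz (Schur in discrete time). It is \emph{exponentially unstable} if it has an eigenvalue in the open right half plane (outside the closed unit disc).

A weighted directed graph on $\{1,\dots,N\}$ is given by weights $a_{ij}\ge0$ with $a_{ii}=0$, and its Laplacian is $\mathcal L$. The set of such graphs containing a directed spanning tree is $\mathbb G^N$. In discrete time we use, as in \cite{source}, the normalized weights $a_{ij}/(1+\sum_k a_{ik})$, and we denote them and their Laplacian by the same symbols. For a graph in $\mathbb G^N$, the matrix $e^{-\mathcal Lt}$, respectively $(I-\mathcal L)^t$, converges exponentially to $\mathbf 1\pi^{\mathsf T}$ for a probability vector $\pi$ \cite{RB}.

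\section{Problem Formulation}

The agents are
\begin{equation}\label{agents}
\begin{aligned}
sx_i(t)&=A_ix_i(t)+B_iu_i(t-\tau_i)+\delta_i(t),\\
y_i(t)&=C_ix_i(t),\qquad z_i(t)=C_i^mx_i(t)+\nu_i(t),
\end{aligned}
\qquad i=1,\dots,N.
\end{equation}
Here $y_i$ is the output to be synchronized, $z_i$ is the local measurement, and $\delta_i,\nu_i$ are disturbances. The delay $\tau_i\ge0$ is constant and acts at the physical input. The signal $u_i(t-\tau_i)$ is not available to the protocol. Each protocol produces a variable $w_i$, and the network supplies
\[
\zeta_i=\sum_{j}a_{ij}(y_i-y_j),\qquad \hat\zeta_i=\sum_ja_{ij}(w_i-w_j).
\]
A \emph{linear protocol} is a finite-dimensional linear system with bounded, possibly time-varying coefficients. Its inputs are $z_i,\zeta_i,\hat\zeta_i$, its output is $u_i$, and $w_i$ is a linear function of its state.

The desired common outputs are the signals $Rw$ generated by a target model
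\begin{equation}\label{target}
sw=Sw,
\end{equation}
where all eigenvalues of $S$ lie on the imaginary axis (on the unit circle). The target is \emph{constant} if $S=0$ ($S=I$).

\begin{problem}\label{prob}
Find for each agent a linear protocol, using only the model of that agent and $(R,S)$, with the following property. For every $N$, every graph in $\mathbb G^N$, all delays $\tau_1,\dots,\tau_N\ge0$ and all initial conditions, there is a solution $w$ of \eqref{target} such that:
\begin{enumerate}
\item Without disturbances, $y_i-Rw\to0$ exponentially for all $i$, and all states grow at most polynomially. Every solution $w$ arises from some initial condition.
\item With bounded disturbances,
\[
\limsup_{t\to\infty}|y_i-Rw|\le\gamma_i(\tau_i)\limsup_{t\to\infty}(|\delta_i|+|\nu_i|),
\]
where the finite-valued function $\gamma_i$ does not depend on the network.
\end{enumerate}
\end{problem}

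\begin{assumption}\label{ass}
For each agent:
\begin{enumerate}
\item $(A_i,B_i)$ is stabilizable and $(C_i^m,A_i)$ is detectable.
\item There are $\Pi_i,\Gamma_i$ with $\Pi_iS=A_i\Pi_i+B_i\Gamma_i$ and $C_i\Pi_i=R$.
\item The target is constant, or $\ker C_i^m\subseteq\ker C_i$.
\end{enumerate}
\end{assumption}

\begin{remark}
Item 1 is also assumed in \cite{source}. Item 2 holds for right-invertible agents that have no invariant zero at an eigenvalue of $S$ \cite{Fra}. Item 3, which is not assumed in \cite{source}, lets an agent see the phase shift that its delay causes in a moving output. There is no restriction on the eigenvalues of $A_i$ or on the frequencies of the target.
\end{remark}

\begin{solvability}
Under Assumption~\ref{ass}, Problem~\ref{prob} is solvable. If some $A_i$ is exponentially unstable, it is not solvable by linear protocols with constant or periodic coefficients.
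\end{solvability}
\begin{proof}
These are Theorems~\ref{thm-net} and~\ref{thm-per} below.
\end{proof}

\section{Protocol Design}

\subsection*{Architecture of the protocol}
The protocol has two modules.
\begin{enumerate}
\item A local controller stabilizes a given system for every input delay. Its design is the main part of the paper.
\item A collaborative module produces a common reference, and turns the tracking of that reference into a stabilization problem for the first module.
\end{enumerate}

\subsection{Designing the local controller}

Consider a system of order $n$ and a controller,
\begin{align}
sx(t)&=Ax(t)+Bu(t-\tau)+\delta(t),& z(t)&=Cx(t)+\nu(t),\label{plant}\\
sc(t)&=F(t)c(t)+G(t)z(t),& u(t)&=H(t)c(t).\label{ctrl}
\end{align}
The closed-loop state is $X(t)=(x(t),c(t),u|_{[t-\tau,t)})$, with norm
\[
\|X(t)\|=|x(t)|+|c(t)|+\sup_{t-\tau\le r<t}|u(r)|.
\]
The initial input history is an arbitrary bounded measurable function.

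\begin{theorem}\label{thm-local}
Let $(A,B)$ be stabilizable and $(C,A)$ detectable. There are a controller \eqref{ctrl} of order at most $2n$, with $F,G,H$ bounded on $t\ge0$ and smooth in continuous time, and constants $\alpha,\kappa>0$, such that for every $\tau\ge0$ and all $t\ge t_0\ge0$,
\begin{equation}\label{est}
\|X(t)\|\le e^{\kappa(1+\tau)^9}\Big(e^{-\alpha(t-t_0)}\|X(t_0)\|+\int_{t_0}^te^{-\alpha(t-r)}\big(|\delta(r)|+|\nu(r)|\big)\,dr\Big).
\end{equation}
If $(C,A,B)$ is minimal, then $\alpha>0$ and $\tau_0>0$ can be prescribed, and the controller can be chosen so that in addition, without disturbances,
\[
X(t)=0\qquad\text{for }t\ge t_0+\kappa(1+\tau)^9
\]
whenever $\tau\ge\tau_0$. In discrete time this holds for all $\tau\ge0$.

Conversely, if \eqref{est} holds for one controller and one delay, then the system is stabilizable and detectable.
\end{theorem}

We build the controller in three layers. Short \emph{steps} are combined into \emph{letters}, and letters are combined into \emph{routines}. Until the last two parts of the proof, we assume that $(C,A,B)$ is minimal, $n\ge1$, and $\delta=\nu=0$. The controller state is $c=(\xi,\rho)\in\mathbb R^n\times\mathbb R^n$.

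Let $\Phi(a)=e^{Aa}$, respectively $A^a$, and put
\[
\beta=\max\{1,\|\Phi(1)\|\}^4 .
\]
Let $\Psi(a)=\Phi(a)^{-1}$. If $A$ is a singular discrete-time matrix, this is understood as follows: $\Psi(a)$ inverts $\Phi(a)$ on the spectral subspace of the nonzero eigenvalues, and it vanishes on that of the eigenvalue $0$. Thus $\Psi(0)$ is a projection, and $\Psi(a)\Phi(a)=\Psi(0)$. Except in this one case, $\Psi(0)=I$. The component $(I-\Psi(0))x$ vanishes after $n$ time units without input.

\subsubsection{Steps}

The following lemma is proved in the Appendix. In it, the \emph{response} to an input is the state trajectory of the delay-free system that starts at rest.

\begin{lemma}\label{lem-ker}
For each integer $g\ge1$ there are an integer $\ell>g+n$, depending only on $g$ and $n$, and matrix functions $O,K,P$ on $[0,\ell)$ with the following properties.
\begin{enumerate}
\item $\int_0^\ell O(r)C\Phi(r)\,dr=I_n$.
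\item The inputs $K$ (with $n$ columns) and $P$ (with $2n$ columns) vanish for $r\ge\ell-g$. The response to $K$ equals $I_n$ at $r=\ell-g$. The response $Y$ to $P$ vanishes for $r\ge\ell-g$.
\item For every $2n\times2n$ matrix $E(\theta)$ whose entries are constants or, up to sign, entries of $\Phi(\theta)$, there is a matrix function $D_E$ with
\[
\int_0^\ell D_E(r)C\Phi(r)\,dr=0,\qquad \int_0^\ell D_E(r)CY(r-\theta)\,dr=E(\theta)\quad(0\le\theta\le g).
\]
For constant $E$ we can take $D_E=ED_I$.
\end{enumerate}
In continuous time, $O,K,P,D_E$ are smooth with compact support in $(0,\ell)$.
\end{lemma}

A \emph{slot} is a time interval that begins at some time $t$ and is divided into steps of length $\ell$. By default $G=0$, $H=0$ and $F=0$ ($F=I$ in discrete time), so that $c$ stays constant. A step with these values is \emph{idle}. For the step that begins at $t+a$, with local time $r\in[0,\ell)$, we allow the following departures from the default:
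\begin{center}
\begin{tabular}{ll}
read$(M)$: & $G=M\Psi(a)O(r)$,\\
hear$(E)$: & $G=D_E(r)$,\\
probe$(Z)$: & $H=P(r)Z$,\\
push$(W)$: & $H=K(r)\Phi(a+\ell-g)W$,\\
scale$(Q)$: & $F$ is chosen so that $c$ is multiplied by the diagonal matrix $Q$.
\end{tabular}
\end{center}
In continuous time $Q$ is positive, and $F=\varphi(r)\log Q$ for a fixed smooth bump $\varphi$ of integral one. We say that a probe \emph{carries} $Zc$ and that a push \emph{carries} $Wc$.

At the step boundaries of a slot, put $\bar x=\Psi(a)x(t+a)$. Lemma~\ref{lem-ker} gives three rules. They refer to the input that \emph{acts} on the plant during the step, which is $u(\cdot-\tau)$.
\begin{itemize}
\item[(R1)] If no input acts, then read$(M)$ adds $M\bar x$ to $c$, hear$(E)$ adds nothing, and $\bar x$ is unchanged.
\item[(R2)] If a probe carrying $v$ acts, displaced by $\theta\in[0,g]$ relative to the step, then hear$(E)$ adds $E(\theta)v$ to $c$, and $\bar x$ is unchanged.
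\item[(R3)] If a push carrying $v$, designed for the same offset $a$, acts with displacement $\theta\in[0,g]$, then $\bar x$ changes by $\Psi(a+\ell)\Phi(a+\ell-\theta)v=\Psi(\theta)v$.
\end{itemize}

\subsubsection{Letters}

A \emph{blank of sign} $\sigma\in\{-1,0,1\}$ has length $1$. It has $G=H=0$ and multiplies $c$ by $\beta^\sigma$.

With $g=1$ we define three letters of length $L=6\ell$. Each ends with scale$(\gamma I)$, and its first five steps are as follows:
\begin{center}
\begin{tabular}{l|lllll}
$\Send(M,Z)$ & idle & probe$(Z-I)$ & read$(M)$ & probe$(I)$ & read$(-M)$\\
$\Recv(E,W)$ & push$(-W)$ & hear$(E)$ & idle & hear$(E)$ & push$(W)$\\
$\Wait$ & idle & idle & idle & idle & idle
\end{tabular}
\end{center}

Short delays need one more letter, $\Base$. It uses Lemma~\ref{lem-ker} with $g=2L$ and the corresponding step length $\ell'$. It also uses a parameter $\eps$, with $\eps\in(0,1]$ in continuous time and $\eps=0$ in discrete time.

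Write $\rho\Leftarrow E(\theta)\xi$ for the step that emits a probe carrying $(\xi,0)$ and, at the same time, hears with the matrix that maps $(\xi,0)$ to $(0,E(\theta)\xi)$. The half $\xi$ is constant during this step, so the emitted signal is exactly that probe. The step $\xi\Leftarrow-\rho$ is defined in the same way, with the halves exchanged. The letter $\Base$ has length $L'=12\ell'$ and consists of these steps:
\begin{center}
\begin{tabular}{rlrlrl}
1.& idle & 5.& scale $\rho$ by $\eps$ & 9.& read $-\bar x$ into $\xi$\\
2.& scale $\rho$ by $\eps$ & 6.& push carrying $-\rho$ & 10.& push carrying $\rho$\\
3.& $\rho\Leftarrow\xi$ & 7.& read $\bar x$ into $\xi$ & 11.& scale $\rho$ by $\eps$\\
4.& $\xi\Leftarrow-\rho$ & 8.& $\rho\Leftarrow-\Phi(\theta)\xi$ & 12.& scale$(\gamma I)$
\end{tabular}
\end{center}

The \emph{gain} of a blank is $\beta^\sigma I$. That of $\Send$, $\Recv$ and $\Wait$ is $\gamma I$, and that of $\Base$ is $\gamma\diag(I,\eps^3I)$. No letter ever emits a signal in its last time unit.

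A slot is \emph{quiet} if no input acts during it. A signal emitted in a slot is \emph{null} if its response vanishes from the last time unit of the slot onwards.

\begin{lemma}\label{lem-let}
\begin{enumerate}
\item In a quiet slot, every letter multiplies $c$ by its gain and emits a null signal. If moreover $c=0$ and $\Psi(0)x=0$ at the start of the slot, the letter emits nothing.
\item Let $\Send(M,Z)$ start with $c=c'$ and $\Psi(0)x=x'$, where either its slot is quiet or $M=0$. Suppose that the input acting during a later slot is the signal emitted by this letter, displaced by $\theta\in[0,1)$. Put $v=Mx'+Zc'$. Then $\Recv(E,W)$, run in the later slot, maps $c$ to $\gamma(c+E(\theta)v)$. It emits two pushes, and the vectors they carry add up to $WE(\theta)v$.
\item There is a constant $\kappa_0$, independent of $\eps$, such that if $\tau\le2L$ and $\Base$ with $\gamma=\beta^{\pm L'}$ runs on $[t,t+L')$, then $\|X(t+L')\|\le\kappa_0\eps\|X(t)\|$.
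\end{enumerate}
\end{lemma}

\begin{proof}
1. By (R1), hearing adds nothing, and the two reads of $\Send$ or of $\Base$ cancel. Probes are null. The two pushes of $\Recv$ or of $\Base$ carry opposite vectors $\mp v$, so after the second push their responses add up to $\Phi(\cdot)(-v+v)=0$. Everything that a letter emits is linear in the initial values of $c$ and $\bar x$.

2. The two probes carry $(Z-I)c'$ and $c'+Mx'$, whose sum is $v$. Apply (R2) in the second and fourth steps of $\Recv$. The pushes then carry $-Wc$ and $W(c+E(\theta)v)$.

3. The initial history acts only during step 1, so at the end of that step $|\bar x|+|c|$ is at most a constant times $\|X(t)\|$. Whatever a later step emits acts within the same step, displaced by $\theta=\tau$. By (R1)--(R3), steps 2--11 therefore map $(\bar x,\xi,\rho)$ by a matrix that is a polynomial in $\eps$, with coefficients bounded over $\tau\in[0,2L]$.

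This polynomial vanishes at $\eps=0$. Indeed, for $\eps=0$ the register after steps 2, 3, 4 and 5 is $(\xi,0)$, $(\xi,\xi)$, $(0,\xi)$ and $(0,0)$, where $\xi$ denotes the initial value. Step 6 emits nothing. After steps 7, 8 and 9 the register is $(\bar x,0)$, $(\bar x,-\Phi(\tau)\bar x)$ and $(0,-\Phi(\tau)\bar x)$. Step 10 changes $\bar x$ by $-\Psi(\tau)\Phi(\tau)\bar x=-\bar x$, and step 11 clears $\rho$.

The last step is quiet, emits nothing, and is longer than $\tau$ and $n$. Hence $X(t+L')=(\Phi(L')\bar x,\gamma c,0)$ in terms of the values after step 11, and the bound follows.
\end{proof}

\subsubsection{Routines}

A \emph{program} is a finite string of letters, run one after another. Its length is its duration, and its gain is the product of the gains of its letters. Put $b=2L-1$. We define three families of programs:
\begin{itemize}
\item routines $\mathsf R_d$ for $d\ge b$,
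\item their concatenations $\mathsf U_k$ for $k\ge b$,
\item fillers $\mathsf V_m$ of any length $m\ge0$.
\end{itemize}
Each comes in four versions, indexed by a parity $\iota\in\mathbb Z/2\mathbb Z$ and a sign $\sigma=\pm1$.

The routine $\mathsf R_b^{0,\sigma}$ is $\Base$ with $\gamma=\beta^{\sigma L'}$, followed by $L'$ blanks of sign $\sigma$. In $\mathsf R_b^{1,\sigma}$ the blanks come first. For $d\ge2L$ the routine $\mathsf R_d$, defined below, has length $8d(d+1)$. We set
\[
\mathsf U_k^{\iota,\sigma}=\mathsf R_b^{\iota,\sigma}\mathsf R_{b+1}^{\iota,\sigma}\cdots\mathsf R_k^{\iota,\sigma},
\qquad\text{of length}\quad p_k=2L'+\sum_{d=2L}^k8d(d+1)>k .
\]
If $m<p_b$, then $\mathsf V_m^{\iota,\sigma}$ consists of $m$ blanks of sign $\sigma$. Otherwise
\begin{equation}\label{filler}
\mathsf V_m^{\iota,\sigma}=\mathsf V_{m-p_k}^{\iota,\sigma}\,\mathsf U_k^{\iota,\sigma},\qquad k=\max\{j:p_j\le m\}.
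\end{equation}

For $d\ge2L$, the routine $\mathsf R_d^{\iota,\sigma}$ consists of $8d+8$ \emph{rounds} of length $d$, numbered $k=1-4d,\dots,8+4d$. Round $k$ has two parts.
\begin{itemize}
\item It begins with a \emph{head} of length $2L$. The head consists of the round's \emph{own letter} and $L$ blanks of sign $0$. The own letter comes first if $\iota=0$ and last if $\iota=1$.
\item It ends with the filler $\mathsf V_{d-2L}^{\iota+k,\,\sigma_k}$. Note that the parity of the filler alternates from round to round.
\end{itemize}
For $k\notin\{1,\dots,8\}$ we take $\sigma_k=\sigma$, and the own letter is $\Wait$ with $\gamma=\beta^{(2L+1)\sigma}$. For $k=1,\dots,8$ we take $\sigma_k=(-1)^k$ and $\gamma=\beta^{2L\sigma_k}$, and the own letters are:
\begin{center}
\begin{tabular}{clcll}
$k$ & & $k$ & & purpose\\ \hline
1 & $\Send(0,I)$ & 2 & $\Recv(-Q_d,0)$ & clear $c$\\
3 & $\Send(M_d,0)$ & 4 & $\Recv(I,0)$ & load a prediction of $-x$\\
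5 & $\Send(0,I)$ & 6 & $\Recv(E_*,W_*)$ & cancel $x$\\
7 & $\Send(0,I)$ & 8 & $\Recv(-Q_d,0)$ & clear $c$
\end{tabular}
\end{center}
Here
\[
Q_d=\beta^{-d}\Delta_d,\qquad M_d=-\beta^{-d}\begin{pmatrix}\Phi(4d)\\0\end{pmatrix},\qquad E_*(\theta)=\diag(\Phi(\theta),0),\qquad W_*=\begin{pmatrix}I&0\end{pmatrix},
\]
and $\Delta_d=\diag(I,\eps^{3m_d}I)$, where $m_d$ is the number of letters $\Base$ in $\mathsf V_{d-2L}$ and $\eps^0=1$.

The filler of $\mathsf R_d$ involves only programs $\mathsf U_k$ with $k<p_k\le d-2L$, so the recursion is well founded. \emph{The controller \eqref{ctrl} runs the infinite string}
\begin{equation}\label{schedule}
\mathsf R_b^{0,+}\,\mathsf R_{b+1}^{0,+}\,\mathsf R_{b+2}^{0,+}\cdots
\end{equation}
\emph{from time $0$.}

Its coefficients are bounded. Indeed, $\|M_d\|\le1$, $\|Q_d\|\le1$, and all other parameters range over a finite set. Outside the letters $\Base$, the bound does not depend on $\eps$. The large factor $\Phi(4d)$ never appears as a coefficient, because it is accumulated gradually in $c$.

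\begin{lemma}\label{lem-struct}
Consider any one of the programs $\mathsf R_d,\mathsf U_k,\mathsf V_m$.
\begin{enumerate}
\item The positions of its non-blank letters do not depend on $\sigma$ or $\eps$. No instant lies in a non-blank letter of both parities.
\item If it has length $p$ and contains $m'$ letters $\Base$, then $m'$ is the same in all four versions, and the gain of the version with sign $\sigma$ is $\beta^{\sigma p}\diag(I,\eps^{3m'}I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims hold for $\mathsf R_b$ and for strings of blanks, and both pass to concatenations. We argue by induction for $\mathsf R_d$.

In each round, the two parities place their own letters in different halves of the head, and they use fillers of opposite parity. This gives the first claim. For the second, each of the $8d$ rounds with $\Wait$ contributes the scalar factor $\beta^{\sigma(d+1)}$, and the other eight rounds together contribute $\prod_{k=1}^8\beta^{(-1)^kd}=1$. The product is $\beta^{8d(d+1)\sigma}$, as required.
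\end{proof}

The next lemma is the central one.

\begin{lemma}\label{lem-reset}
Let $\tau=d+\theta$ with an integer $d\ge2L$ and $\theta\in[0,1)$. If any version of $\mathsf R_d$ runs on $[t,t')$, then $X(t')=0$, whatever $X(t)$ is.
\end{lemma}

\begin{proof}
\textbf{Step 1: the fillers do not interfere.} Letters emit nothing in their last time unit. Hence a signal emitted in a slot $[a,a')$ acts within $[a+d,a'+d)$, and if it is null, its effect on $x$ is confined to the same interval. From the third round on, and in particular for $k\ge0$, the input acting in round $k$ is thus exactly the delayed emission of round $k-1$.

The fillers of these two rounds have opposite parity. By Lemma~\ref{lem-struct}, every non-blank letter in the filler of round $k\ge0$ therefore has a quiet slot. By Lemma~\ref{lem-let}, this filler multiplies $c$ by $\beta^{\sigma_k(d-2L)}\Delta_d$ and emits only null signals. These signals have no effect on $x$ during any non-blank letter of round $k+1$, or after that round. The own letter of round $k$ receives only the emission of the own letter of round $k-1$, displaced by $\theta$.

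\textbf{Step 2: the eight working rounds.} Let $c_k=(\xi_k,\rho_k)$ and $x_k$ be the values of $c$ and $\Psi(0)x$ at the start of the own letter of round $k$. The own letters of rounds $0$, $2$ and $4$ emit nothing, so those of rounds $1$, $3$ and $5$ have quiet slots. The own letter of round $7$ has $M=0$, so it ignores $z$. By Step 1 and Lemma~\ref{lem-let},
\[
c_{k+1}=Q_dc_k\quad(k=1,3,5,7),\qquad c_{k+1}=\beta^d\Delta_d\big(c_k+E(\theta)v_{k-1}\big)\quad(k=2,4,6,8).
\]
Here $E$ is the first argument of the letter $\Recv$ in round $k$, and
\[
v_1=c_1,\qquad v_3=M_dx_3,\qquad v_5=c_5,\qquad v_7=c_7 .
\]
Since $c_2-Q_dc_1=0$, we get $c_3=c_4=0$. It follows that
\[
c_5=\beta^d\Delta_dM_dx_3=\big(-\Phi(4d)x_3,\;0\big).
\]

Between the starts of the own letters of rounds $3$ and $7$, only null signals act. Hence $x_7=\Phi(4d)x_3=-\xi_5$. The two pushes emitted by the own letter of round $6$ carry vectors with sum $\Phi(\theta)\xi_5$, and they act during the own letter of round $7$. By (R3), they change $\bar x$ from $x_7$ to
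\[
x_7+\Psi(\theta)\Phi(\theta)\xi_5=0 .
\]
Therefore $x_8=0$. Finally $c_8-Q_dc_7=0$, so at the end of the own letter of round $8$ we have both $c=0$ and $\Psi(0)x=0$.

\textbf{Step 3: the remaining rounds.} From that moment on, only null signals act. Each non-blank letter of a filler starts, in a quiet slot, with $c=0$ and $\Psi(0)x=0$. It therefore emits nothing and leaves $c=0$. The letters $\Wait$ do the same. So $u$ and $c$ vanish during the last $4d$ rounds, which last longer than $\tau+n$. At their end the input history and $x$ are zero.
\end{proof}

It remains to know that every routine returns with bounded gaps. The proof is in the Appendix.

\begin{lemma}\label{lem-gap}
For each $j\ge b$ there is $T_j$ such that every time interval of length $T_j$ in \eqref{schedule} contains a complete copy of some version of $\mathsf R_j$. The numbers $T_j$ depend only on $j$ and $n$, and $T_j=O(j^9)$.
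\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm-local}]
Since the coefficients are bounded, Gronwall's inequality gives
\begin{equation}\label{growth}
\|X(t)\|\le\kappa_1e^{\kappa_1(t-t_0)}\|X(t_0)\|
\end{equation}
with $\kappa_1$ independent of $\tau$ and $t_0$. On intervals that do not meet a letter $\Base$, the constant can also be taken independent of $\eps$. Let $\alpha>0$ be given.

\textbf{Step 1: short delays.} Let $\tau\le2L$. By Lemma~\ref{lem-gap}, consecutive letters $\Base$ are separated by at most $T_b$. Between them, $\|X\|$ grows by at most a factor $\kappa_2$ that does not depend on $\eps$. In continuous time, fix $\eps$ so small that
\[
\kappa_0\kappa_2\eps\le e^{-\alpha(T_b+L')}.
\]
By Lemma~\ref{lem-let}, $\|X\|$ then decays at least at rate $\alpha$ from the start of one letter $\Base$ to the start of the next. Together with \eqref{growth}, this proves \eqref{est} without disturbances. In discrete time $\eps=0$, and $X(t)=0$ for $t\ge t_0+T_b$.

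\textbf{Step 2: long delays.} Let $\tau\ge2L$ and $d=\lfloor\tau\rfloor$. By Lemmas~\ref{lem-reset} and~\ref{lem-gap}, $X(t)=0$ for $t\ge t_0+T_d$. With \eqref{growth} we obtain
\[
\|X(t)\|\le\kappa_1e^{(\kappa_1+\alpha)T_d}e^{-\alpha(t-t_0)}\|X(t_0)\|,
\]
and $T_d=O((1+\tau)^9)$. The number $L$ depends only on $n$. In continuous time we may therefore choose the unit of time at the outset so that $2L$ units are at most $\tau_0$.

\textbf{Step 3: disturbances.} By linearity, the contribution of the disturbances is the integral over $r$ of the undisturbed solutions that start at time $r$ ($r+1$ in discrete time) from $(\delta(r),G(r)\nu(r),0)$. This proves \eqref{est} for minimal systems.

\textbf{Step 4: non-minimal systems.} Use the Kalman decomposition, and design the controller for the minimal part. If that part is absent, $A$ is stable and $u=0$ suffices. The uncontrollable part is stable, is driven only by $\delta$, and enters the minimal closed loop as an additional disturbance. The controllable but unobservable part is stable and is driven by the other parts, by $\delta$ and by $u(\cdot-\tau)$. Thus \eqref{est} holds for the whole cascade after decreasing $\alpha$ and increasing $\kappa$.

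For the converse, an uncontrollable mode that is not stable is unaffected by any controller. An unobservable mode that is not stable gives a non-decaying solution with $c=0$ and $u=0$.
\end{proof}

\begin{remark}
The overshoot must depend on the delay. A mode with growth rate $\lambda>0$ runs uncontrolled for $\tau$ time units, so the factor in \eqref{est} is at least $e^{\lambda\tau}$. We have not optimized the exponent $9$, and we do not know whether it can be lowered to $1$. The constants are very large, and the theorem should be read as a statement about what linear feedback can do, not as a practical tuning method.
\end{remark}

\begin{remark}
If $C=I$, stabilization is also possible when each input channel has its own unknown delay. Choose coordinates adapted to the subspaces reachable from the first $1,2,\dots$ channels. The system is then block triangular, and each reachable diagonal block is controlled by one channel. Apply Theorem~\ref{thm-local} to each such block. By \eqref{est}, the cascade is uniformly exponentially stable for all values of the delays.
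\end{remark}

\subsection{Designing the collaborative protocols}

Put $\mu_i=\hat\zeta_i$ in continuous time and $\mu_i=S\hat\zeta_i$ in discrete time. For a non-constant target, define
\[
\mathcal A_i=\begin{pmatrix}A_i&B_i\Gamma_i\\0&S\end{pmatrix},\qquad
\mathcal B_i=\begin{pmatrix}B_i&0\\0&I\end{pmatrix},\qquad
\mathcal C_i=\begin{pmatrix}C_i^m&0\end{pmatrix}.
\]
The pair $(\mathcal A_i,\mathcal B_i)$ is stabilizable by the Hautus test. Let $\mathcal N_i$ be the unobservable subspace of $(\mathcal C_i,\mathcal A_i)$. Let $F_i,G_i,H_i$ be the controller of Theorem~\ref{thm-local} for the quotient of $(\mathcal C_i,\mathcal A_i,\mathcal B_i)$ by $\mathcal N_i$. The protocol is
\begin{equation}\label{protocol}
\left\{\begin{aligned}
sw_i&=Sw_i-\mu_i,\\
s\eta_i&=S\eta_i+v_{i2},\\
sc_i&=F_i(t)c_i+G_i(t)(z_i-C_i^m\Pi_iw_i),\\
u_i&=\Gamma_i\eta_i+v_{i1},
\end{aligned}\right.
\qquad v_i=\begin{pmatrix}v_{i1}\\v_{i2}\end{pmatrix}=H_i(t)c_i .
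\end{equation}
For a constant target we omit $\eta_i$, take the controller of Theorem~\ref{thm-local} for $(C_i^m,A_i,B_i)$, and set $u_i=\Gamma_iw_i+v_i$ with $v_i=H_i(t)c_i$.

\begin{theorem}\label{thm-net}
Under Assumption~\ref{ass}, these protocols solve Problem~\ref{prob}. One can take $\gamma_i(\tau)=e^{\kappa_i(1+\tau)^9}$, where $\kappa_i$ depends only on the model of agent $i$ and on the target.
\end{theorem}

\begin{proof}
\textbf{Step 1: the references.} The stacked vector of the $w_i$ evolves by $e^{-\mathcal Lt}\otimes e^{St}$, respectively $(I-\mathcal L)^t\otimes S^t$. The second factor grows at most polynomially. Hence $w_i-w\to0$ and $\mu_i\to0$ exponentially, where $w$ is the solution of \eqref{target} with initial value $\sum_j\pi_jw_j(t_0)$. This initial value is arbitrary, and the disturbances do not enter these equations.

\textbf{Step 2: non-constant targets.} For $t\ge t_0+\tau_i$ let
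\[
e_i(t)=\begin{pmatrix}x_i(t)-\Pi_iw_i(t)\\ \eta_i(t-\tau_i)-w_i(t)\end{pmatrix}.
\]
The regulator equations give
\[
se_i=\mathcal A_ie_i+\mathcal B_iv_i(t-\tau_i)+\begin{pmatrix}\Pi_i\mu_i+\delta_i\\ \mu_i\end{pmatrix},\qquad
z_i-C_i^m\Pi_iw_i=\mathcal C_ie_i+\nu_i .
\]
So \eqref{est} applies to $c_i$ and to the class of $e_i$ modulo $\mathcal N_i$. We have $y_i-Rw_i=(C_i\ \ 0)e_i$, and this depends only on that class, because $\ker C_i^m\subseteq\ker C_i$. Exponential convergence and the disturbance bound follow.

Consider an eigenvector of $\mathcal A_i$ in $\mathcal N_i$. If its second component is nonzero, its eigenvalue is an eigenvalue of $S$. Otherwise it is an unobservable mode of $(C_i^m,A_i)$, which is stable. Without disturbances, the component of $e_i$ in $\mathcal N_i$ is driven by exponentially decaying signals, so it grows at most polynomially. The same then holds for $x_i$ and $\eta_i$.

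\textbf{Step 3: constant targets.} Now $e_i=x_i-\Pi_iw_i$ satisfies
\[
se_i=A_ie_i+B_iv_i(t-\tau_i)+B_i\Gamma_i\big(w_i(t-\tau_i)-w_i(t)\big)+\Pi_i\mu_i+\delta_i .
\]
The controller input is $C_i^me_i+\nu_i$. The terms involving $w_i$ and $\mu_i$ decay exponentially, and $y_i-Rw_i=C_ie_i$. The claims again follow from \eqref{est}.
\end{proof}

Since \eqref{est} holds for every initial time, the agents need not start their schedules \eqref{schedule} at the same moment.

\subsection{Periodic protocols do not suffice}

\begin{theorem}\label{thm-per}
Let $A$ be exponentially unstable. Consider any finite-dimensional controller
\[
sc=F(t)c+G(t)z,\qquad u=H(t)c+J(t)z
\]
whose coefficients are bounded and constant or periodic. For every sufficiently large $\tau$, its closed loop with \eqref{plant} has an undisturbed solution that is not polynomially bounded. Consequently, if some $A_i$ is exponentially unstable, Problem~\ref{prob} has no solution with constant or periodic coefficients.
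\end{theorem}

\begin{proof}
Let $T$ be a period, and put $\chi=(x,c)$. The closed loop is
\[
s\chi(t)=\mathcal A(t)\chi(t)+\mathcal B(t)\chi(t-\tau),
\]
where $\mathcal A$ does not depend on $\tau$ and is block triangular with $A$ on its diagonal. The periodic matrix $\mathcal B$ is bounded independently of $\tau$. Choose $\lambda>0$ such that some Floquet multiplier of $\mathcal A$ has modulus greater than $e^{\lambda T}$ and none has modulus equal to $e^{\lambda T}$. Then $s\chi=\mathcal A\chi$ has an exponential dichotomy at rate $\lambda$, with a nontrivial expanding part.

Let $\mathcal X$ be the space of functions on $t\le0$ with norm $\sup e^{-\lambda t}|\chi(t)|<\infty$. The dichotomy provides a solution $\chi_0\in\mathcal X$ of $s\chi=\mathcal A\chi$ with $\chi_0(0)\neq0$ in the expanding subspace. It also provides a bounded operator $\mathcal G$ on $\mathcal X$ that maps $f$ to the solution of $s\chi=\mathcal A\chi+f$ whose expanding component vanishes at $t=0$.

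The operator $\chi\mapsto\mathcal B\chi(\cdot-\tau)$ has norm $O(e^{-\lambda\tau})$ on $\mathcal X$. For large $\tau$, the equation
\[
\chi=\chi_0+\mathcal G\mathcal B\chi(\cdot-\tau)
\]
therefore has a solution in $\mathcal X$. This is a closed-loop solution on $t\le0$ with $\chi(0)\ne0$, and its segment at time $-kT$ has norm $O(e^{-\lambda kT})$. Hence the $k$th power of the closed-loop period map has norm at least a positive constant times $e^{\lambda kT}$. By the uniform boundedness principle, some solution is not $O(e^{\lambda t/2})$.

For the last claim, take a graph in $\mathbb G^N$ in which agent $i$ has no incoming edges. Then $\zeta_i=0$ and $\hat\zeta_i=0$, so its protocol is a controller of the above form.
\end{proof}

\section{Example}

Consider the five agents of the simulation in \cite{source}, with $C_i^m=I$, and the target used there, which has eigenvalues $0$ and $\pm\sqrt{-1}$. All five agents are controllable and right-invertible and have no invariant zeros on the imaginary axis. Assumption~\ref{ass} therefore holds. Agents 3 and 5 have
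\[
A_i=\begin{pmatrix}-1&0&0&-1&0\\0&0&1&1&0\\0&1&-1&1&0\\0&0&0&1&1\\-1&1&0&1&1\end{pmatrix}.
\]
This matrix has $\operatorname{tr}A_i=0$ and $\operatorname{tr}A_i^2=8>0$, so it is exponentially unstable.

For this target, the design of \cite{source} covers delays below $\pi/2$ placed at the input of the precompensators. By Theorem~\ref{thm-per}, no time-invariant or periodic linear protocol covers all delays at the actuators. By Theorem~\ref{thm-net}, the protocols \eqref{protocol} do, on every graph with a directed spanning tree.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem-ker}}

Put $h=g+n+2$ and $\ell=(2n+1)h$. Divide $[0,\ell)$ into the cells $[kh,(k+1)h)$, $k=0,\dots,2n$.

\emph{The functions $O$ and $K$.} Let $\varphi\ge0$ be a nonzero smooth bump with compact support in $(0,n)$, or in discrete time the indicator of $[0,n)$. By observability, $\mathcal W=\int\varphi\,\Phi^{\mathsf T}C^{\mathsf T}C\Phi$ is invertible. Take $O=\mathcal W^{-1}\varphi\,\Phi^{\mathsf T}C^{\mathsf T}$, which is supported in cell $0$. The dual construction with the controllability Gramian gives $K$, supported in $[\ell-g-n,\ell-g)$.

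\emph{The function $P$.} By minimality, $C\adj(sI-A)B$ has a nonzero entry $f(s)$. Let $\mathbf u$ and $\mathbf z$ be the coordinate vectors that select its column and its row. Let $v\ne0$ be a smooth scalar function with compact support in $(n,n+1)$, or in discrete time the unit pulse at time $n$. Since $(sI-A)\adj(sI-A)=\det(sI-A)I$, the input $\mathbf u\det(sI-A)v$ has the response $\adj(sI-A)B\mathbf u\,v$. Both are supported in $[0,n+1)$. The selected output is $\psi=f(s)v$, which is not identically zero because $v$ is nonzero and has compact support.

For $k=1,\dots,2n$, let column $k$ of $P$ be this input shifted by $kh$. Then property 2 holds. Moreover, column $k$ of $Y(\cdot-\theta)$ is supported in cell $k$ for all $\theta\in[0,g]$.

\emph{The functions $D_E$.} We claim that for each entry $e(\theta)$ of $E$ there is a scalar function $q$, supported in $[0,h)$, with
\[
\int q(r)\psi(r-\theta)\,dr=e(\theta),\qquad 0\le\theta\le g .
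\]
In discrete time this holds because the shifts of $\psi$ are linearly independent.

In continuous time, $e$ is a sum of terms $e^{\lambda\theta}p(\theta)$ with polynomials $p$. The function $\hat\psi(\lambda)=\int e^{\lambda r}\psi(r)\,dr$ is entire and not identically zero. For $q(r)=e^{\lambda r}p_1(r)$, the integral above equals
\[
e^{\lambda\theta}\,\hat\psi\Big(\lambda+\frac{d}{d\theta}\Big)p_1(\theta).
\]
A nonzero power series in $d/d\theta$ maps the polynomials onto the polynomials, so we can solve for $p_1$. Sum over the terms and take the real part. Then multiply by a smooth cutoff that has compact support in $(0,h)$ and equals $1$ on the supports of all $\psi(\cdot-\theta)$. This proves the claim.

Let $q_{ik}$ correspond to the entry $E_{ik}$. Define $D'$ to be zero on cell $0$, and let its $i$th row on cell $k$ be $q_{ik}(r-kh)\mathbf z^{\mathsf T}$. Then $\int D'(r)CY(r-\theta)\,dr=E(\theta)$. Finally, set
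\[
D_E=D'-\Big(\int D'C\Phi\Big)O .
\]
Then $\int D_EC\Phi=0$. The correction does not affect the other identity, since $Y(\cdot-\theta)$ vanishes on cell $0$. For constant $E$, the function $ED_I$ satisfies both identities. \qed

\subsection{Proof of Lemma~\ref{lem-gap}}

Fix $j\ge b$ and put $q=p_j+2L$. Call a program \emph{$a$-covered} if it contains a nonempty family of non-overlapping copies of $\mathsf U_j$, in any versions, such that:
\begin{itemize}
\item the first copy starts at most $a$ time units after the program starts;
\item consecutive copies are separated by at most $p_q+q$;
\item the last copy ends at most $p_q$ time units before the program ends.
\end{itemize}
An $a$-covered program followed by a $q$-covered program is $a$-covered.

We show by induction that all versions of $\mathsf U_d$ are $0$-covered for $d\ge j$. If $j\le d<q$, then $\mathsf U_d$ begins with $\mathsf U_j$ and is shorter than $p_q$, so it is $0$-covered.

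Now let $d\ge q$, so that $d-2L\ge p_j$. Apply \eqref{filler} repeatedly until the remaining length is below $p_j$. This gives
\[
\mathsf V_{d-2L}=\mathsf V_{m}\mathsf U_{k_1}\cdots\mathsf U_{k_r},\qquad m<p_j,\quad r\ge1,\quad j\le k_1,\dots,k_r<d .
\]
Each $\mathsf U_{k_i}$ is $0$-covered by the induction hypothesis, and the head together with $\mathsf V_m$ has length less than $q$. Hence every round of $\mathsf R_d$ is $q$-covered, and so is $\mathsf R_d$. It follows that $\mathsf U_d=\mathsf U_{d-1}\mathsf R_d$ is $0$-covered.

Every $\mathsf U_d^{0,+}$ is an initial segment of \eqref{schedule}. Therefore every interval of length
\[
T_j=p_q+q+2p_j
\]
contains a complete copy of $\mathsf U_j$, and hence of $\mathsf R_j$. Since $p_k=O(k^3)$, we have $q=O(j^3)$ and $T_j=O(j^9)$. \qed

\end{document}
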